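# Backward Greedy Elimination Is Locally Optimal for Atomic Norm Regularization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Greedy methods for atomic-norm-constrained least squares accumulate atoms that later become unnecessary. The CoGEnT algorithm of Rao, Shah and Wright removes such atoms with a backward step. Its analysis shows that this step preserves convergence, but leaves open how succinct the result is. We answer this question for arbitrary atomic sets, with no incoherence assumption, when the backward step repeatedly deletes the atom that is cheapest after refitting. Our main theorem says that this rule is locally minimax optimal among all subset selection rules, up to an absolute constant in the number of atoms. If it loses $\ell$ in reducing a basis to $Ck$ atoms, then exhaustive search for $k$ atoms loses at least $\ell$ on a sub-basis, for data within $O(\sqrt\ell)$ of the given data. We also show that the squared Gaussian width $s$, which governs the number of measurements needed for recovery, governs the number of atoms. One truncation leaves $O(s)$ atoms at any accuracy, and CoGEnT reaches accuracy $\varepsilon$ with bases of size $O(s+\sqrt{s/\varepsilon})$ throughout. The last bound is tight up to a logarithm. Without truncation, the fully corrective method can need nearly $1/\varepsilon$ atoms even when $s$ is logarithmic.

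## I. Introduction

An atomic norm constraint is a convex substitute for the requirement that a signal be a combination of few atoms [2]. Solving the convex problem does not by itself meet that requirement. Iterative methods return approximate solutions, and these can involve far more atoms than the signal does.

Rao, Shah and Wright [1] addressed this difficulty with CoGEnT, a conditional gradient method with a backward, or truncation, step. They proved that truncation preserves the $O(1/t)$ convergence rate, and showed by experiment that it yields much shorter representations. We prove guarantees for this second property.

- **Comparison with exhaustive search.** For every atomic set, greedy deletion down to $Ck$ atoms does as well as best subset selection with $k$ atoms, in a local worst-case sense (Theorem III.1).
- **Comparison with other descriptions.** If the feasible points near the solution can be described to a given accuracy by $k$ bits and $k$ linear coefficients, greedy deletion attains that accuracy with $Ck$ atoms (Theorem III.2).
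- **Gaussian width.** The size of a truncated basis is bounded by the local squared Gaussian width of the feasible set (Theorem III.3).
- **The need for backward steps.** Reoptimizing all coefficients and discarding the zero ones can leave almost quadratically more atoms than CoGEnT does (Theorem III.4).

### A. Preliminaries and Notation

Let $\mathcal A$ be a compact symmetric atomic set and $\Phi$ a linear map into $\mathbb R^m$. The problem of [1] is

$$\min_x\ \tfrac12\|y-\Phi x\|^2\quad\text{s.t.}\quad \|x\|_{\mathcal A}\le\tau. \tag{1}$$

We work in $\mathbb R^m$ and identify each atom $a$ with $\tau\Phi a$. Let $K$ be the convex hull of these vectors and $R$ their largest norm. Put $f_y(z)=\frac12\|y-z\|^2$. Its minimizer over $K$ is $z^*$, with value $f^*$.

A *basis* is a finite list $S$ of atoms, not necessarily independent. Put $K_S=\operatorname{conv}(S\cup\{0\})$. The *fit* $z_S$ minimizes $f_y$ over $K_S$, and $F_y(S)=f_y(z_S)$. For $v\in K_S$ we have

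$$\langle y-z_S,\,v-z_S\rangle\le0,\qquad f_y(v)\ge F_y(S)+\tfrac12\|v-z_S\|^2. \tag{2}$$

The same inequalities hold for $K$ and $z^*$.

The Gaussian width of a bounded set is $w(Q)=\mathbb E\sup_{v\in Q}\langle g,v\rangle$, where $g$ is standard Gaussian. With $B(z,t)$ the Euclidean ball, define for $z^\circ\in K$

$$s(z^\circ,\varepsilon)=w\big(K\cap B(z^\circ,\sqrt\varepsilon)\big)^2/\varepsilon .$$

By convexity, this quantity is nonincreasing in $\varepsilon$. It is at most the squared width of the tangent cone of $K$ at $z^\circ$, intersected with the unit ball.

The letters $C$ and $c$ denote positive absolute constants that may change between statements. Logarithms are natural unless a base is shown.

### B. Past Work: Forward Methods

Maurey's argument [3] and the conditional gradient method [4], [5] reach accuracy $\varepsilon$ with $O(R^2/\varepsilon)$ atoms. Corrective variants are often much sparser in practice [6]. The orthogonal greedy algorithm attains the rate given by the entropy numbers of $K$ [7], [8], but its coefficients need not satisfy the constraint. Improved rates with convex weights are known for kernel quadrature [9] and through vector balancing [10]. These rates depend on a whole atomic set or measure, whereas our bounds depend only on a neighborhood of the solution.

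### C. Past Work: Backward Steps

Couvreur and Bresler [11] showed that backward elimination finds the correct subset when the design has full column rank and the noise is small. The sparsity guarantees for forward-backward and local search methods in [12], [13] assume restricted eigenvalue conditions. For general atomic sets, Zhang [14] obtained the same guarantee for a forward-backward method as for its forward counterpart. We know of no earlier comparison of backward elimination with exhaustive search for arbitrary designs.

A representation whose size is a squared Gaussian width can also be built by combining a random sketch [16] with Carathéodory's theorem. Our result is that deterministic deletion finds one without knowing the width.

Three ideas come from discrepancy theory. Taking the worst case over sub-bases follows the definition of hereditary discrepancy [17]. Lemma A.2 uses Šidák's inequality in the manner of Gluskin [18]. The random walk in Lemma A.3 is a variant of the Gram-Schmidt walk [19]. We use it to concentrate weight on fewer atoms, and this removes the logarithm that a sum over scales would otherwise cost.

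### D. Outline of the Paper

Section II specifies the algorithm, Section III states the results, and Section IV applies them to standard recovery problems. The theorems are proved in the appendix.

## II. Algorithm

*Backward elimination* repeatedly replaces $S$ by $S\setminus\{a\}$, where $a$ minimizes $F_y(S\setminus\{a\})$. Ties are broken arbitrarily. The cost of one deletion is

$$\kappa(S)=\min_{a\in S}F_y(S\setminus\{a\})-F_y(S).$$

**Algorithm 1: TRUNCATE$(S,\Theta)$**

1. While $S$ is nonempty and $F_y(S)+\kappa(S)\le\Theta$, perform one deletion.
2. Return $S$ and its fit $z_S$.

**Algorithm 2: CoGEnT [1], using Algorithm 1**

Fix $\eta\in(0,\frac12]$. Start from an atom $z_0$, with $S_0=\{z_0\}$. For $t=0,1,\dots$:

1. *Forward.* Choose an atom $a$ with $\langle y-z_t,a-z_t\rangle\ge\frac34\max_{v\in K}\langle y-z_t,v-z_t\rangle$.
2. *Enhancement.* Choose $\tilde z\in K_{S_t\cup\{a\}}$ that is at least as good as every point of the segment $[z_t,a]$.
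3. *Backward.* Set $(S_{t+1},z_{t+1})=\text{TRUNCATE}\big(S_t\cup\{a\},\ \eta f_y(z_t)+(1-\eta)f_y(\tilde z)\big)$.

Algorithm 1 is an instance of the general truncation scheme [1, Algorithm 3] and uses the same threshold. The convergence theorems of [1] therefore apply under their hypotheses. It differs from [1, Algorithm 2], which ranks the atoms before refitting. We make no claim about that ranking.

Each deletion takes $|S|$ convex quadratic programs, which we assume are solved exactly. All our upper bounds also hold for a cheaper rule that needs only one. Write $z_S=\sum c_aa$. If a coefficient vanishes or the atoms are affinely dependent, delete an atom at no cost. Otherwise delete the atom minimizing $c_a\operatorname{dist}(a,\operatorname{aff}(S\setminus\{a\}))$, and refit. This is a constrained form of the score of Hassibi and Stork [20]. The upper bounds use the deletion rule only through Lemma A.1, whose proof covers both rules.

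## III. Sparsity Results

Let $G_n(S,y)$ be the total increase in $F_y$ when backward elimination reduces $S$ to $n$ atoms, with $G_n=0$ if $n\ge|S|$. The corresponding loss of exhaustive search is

$$E_k(S,y)=\min_{T\subseteq S,\ |T|\le k}F_y(T)-F_y(S).$$

**Theorem III.1.** *There is an absolute constant $C$ with the following property. Let $S$ be any basis, $y$ any data vector, $1\le k\le|S|$, and $\ell=G_n(S,y)$.*

*(a) If $n\ge Ck$, there are a sub-basis $S'\subseteq S$ and a vector $y'$ such that*

$$\|y'-y\|\le C\sqrt\ell\qquad\text{and}\qquad E_k(S',y')\ge\ell .$$

*(b) If $n\ge Ck\log(e|S|/k)$, the same conclusion holds with $S'=S$.*

In particular, every atomic set satisfies

$$\sup_{S,y}G_{n}(S,y)\le\sup_{S,y}E_k(S,y)\qquad(n\ge Ck).$$

The theorem says more than this, because the instance that defeats exhaustive search is close to the given one. The local statement is informative when the constraint makes all nearby solutions compressible, as in the examples of Section IV.

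The perturbation of $y$ cannot be avoided under standard complexity assumptions. With $y'=y$ and $\tau$ large, part (b) would find an $O(k\log|S|)$-sparse exact solution whenever a $k$-sparse one exists. No polynomial-time algorithm does so unless NP has randomized quasi-polynomial-time algorithms [15].

The logarithm in (b) is also needed. For even $N$, let $S$ consist of all averages of $4N$ points from $\{0,e_1,\dots,e_N\}$, with repetition, so that $|S|\le32^N$. Sampling $4N$ vertices with mean equal to the fit gives $E_1(S,y')\le1/(8N)$ for every $y'$. For $y=N^{-1}\sum e_i$, elimination may first delete everything except the $e_i$, at no cost. Then $G_{N/2}(S,y)=1/(4N)$.

The competing description need not use atoms at all. For $N\ge k$, define a *$(k,N)$-model* to be a union of at most $(eN/k)^k$ affine subspaces, each of dimension at most $k$. Examples are a codebook of $2^k$ points, a single $k$-dimensional subspace, and the union of the spans of $k$ out of $N$ atoms.

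**Theorem III.2.** *There is an absolute constant $C$ with the following property. Let $z^\circ\in K$, $k\ge1$, $\sigma>0$ and $C\sigma\le t\le\infty$. Suppose that for each basis $T$ with $N\ge k$ atoms, some $(k,N)$-model comes within $\sigma$ of every point of $K_T\cap B(z^\circ,t)$. If*

$$\sqrt{2(F_y(S)-f^*)}+\|z^*-z^\circ\|\le t/2,$$

*then $G_n(S,y)\le\sigma^2$ for all $n\ge Ck$.*

The constants in these two theorems are very large, and we have not optimized them. For Gaussian width, a direct argument gives explicit ones.

**Theorem III.3.** *Let $\varepsilon>0$.*

*(a) Suppose that $F_y(S)-f^*\le\varepsilon$, and that $z^\circ\in K$ satisfies $\|z^*-z^\circ\|^2\le\varepsilon$. Then* TRUNCATE$(S,F_y(S)+\varepsilon)$ *returns at most*

$$4000\,s(z^\circ,\varepsilon)+2$$

*atoms, and its fit lies within $3\sqrt\varepsilon$ of $z^\circ$.*

*(b) Put $s=s(z^*,\varepsilon)$. Every iterate of Algorithm 2, up to and including the first with $f_y(z_t)-f^*\le\varepsilon$, satisfies*

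$$|S_t|\le1+\max\Big\{4000\,s,\ \ 123\sqrt{(s/\eta)\max\{1,R^2/\varepsilon\}}\Big\}.$$

For bounded $s$, the error of CoGEnT thus decays like the inverse square of the number of atoms. One final truncation then removes the dependence on $\varepsilon$.

The next result shows that (b) is nearly tight and that it depends on the backward step. The *fully corrective method* uses exact forward steps and exact enhancement, and discards only atoms with coefficient zero.

**Theorem III.4.** *For infinitely many $n$ there are two instances with $\Phi=I$, $\tau=1$, $y$ equal to a single atom, and $s(y,\frac12)\le C\log n$. For a suitable starting atom, they have the following properties.*

*(a) In the first, $R\le C\sqrt n\log^2n$. The first iterate of the fully corrective method with $f_y\le\frac12$ has $n+2$ positive coefficients.*

*(b) In the second, $R\le Cn$. Algorithm 2, with exact forward and enhancement steps, holds $n+2$ atoms when it first reaches $f_y\le\frac12$.*

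On the first instance, Theorem III.3(b) shows that CoGEnT reaches the same accuracy with $O(\sqrt{n/\eta}\,\log^{5/2}n)$ atoms.

## IV. Applications

In the first two applications, $x^\circ$ is the true signal, $\tau=\|x^\circ\|_{\mathcal A}$ and $z^\circ=\Phi x^\circ$. We take any $\varepsilon>0$ with $\varepsilon\ge\|z^*-z^\circ\|^2$, the squared prediction error of the exact convex program. Starting from any basis with $F_y(S)-f^*\le\varepsilon$, we let $\hat x$ be a signal representing the output of TRUNCATE$(S,F_y(S)+\varepsilon)$.

### A. Gaussian Measurements

Let $D$ be the intersection of the unit ball with the tangent cone of the atomic-norm ball at $x^\circ$. Suppose that $\Phi$ has independent $N(0,1/m)$ entries and $m\ge C(1+w(D)^2)$.

**Corollary IV.1.** *With probability at least $0.9$, simultaneously for all such $y$, $\varepsilon$ and $S$, the signal $\hat x$ uses at most $C(1+w(D)^2)$ atoms and $\|\hat x-x^\circ\|\le6\sqrt\varepsilon$.*

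*Proof.* By Gordon's theorem [2, Section 3], with probability at least $0.95$ we have $\|\Phi h\|\ge\|h\|/2$ on the tangent cone. On this event, $K\cap B(z^\circ,t)\subseteq z^\circ+2t\,\Phi D$ for every $t$. Conditioning on $g$ gives $\mathbb E\,w(\Phi D)=w(D)\,\mathbb E\|g\|/\sqrt m\le w(D)$. So $w(\Phi D)\le20w(D)$ with probability at least $0.95$. On both events $s(z^\circ,\varepsilon)\le1600\,w(D)^2$, and Theorem III.3(a) applies. ∎

### B. Sparse Signal Recovery

Let the atoms be the signed unit vectors, and let the columns of $\Phi$ have norm at most one. Suppose that $x^\circ$ has support $J$ of size $k$. Assume the compatibility condition [21]: for some $\phi\in(0,1]$,

$$\|h_J\|_1\le\sqrt k\,\|\Phi h\|/\phi\quad\text{whenever}\quad\|h_{J^c}\|_1\le\|h_J\|_1 .$$

**Corollary IV.2.** *The signal $\hat x$ has at most $Ck/\phi^2$ nonzero entries, and $\|\Phi(\hat x-x^\circ)\|\le3\sqrt\varepsilon$.*

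*Proof.* Take $\sigma=\sqrt\varepsilon$ and $t=C\sigma$ in Theorem III.2, with $C\ge5$. Each point of $K_T\cap B(z^\circ,t)$ equals $\Phi x$ for a feasible $x$ supported on the atoms of $T$. The vector $h=x-x^\circ$ satisfies $\|h_{J^c}\|_1\le\|h_J\|_1$, so $\|x_{J^c}\|_1\le\sqrt k\,t/\phi$.

Put $j=\lceil C^2k/\phi^2\rceil$. By Maurey's sampling argument, $\Phi x_{J^c}$ is within $\|x_{J^c}\|_1/\sqrt j\le\sigma$ of the span of $j$ atoms of $T$. Adding the columns indexed by $J$ to each such span gives a $(k+j,|T|)$-model. Theorem III.2 now bounds the number of atoms. The error bound is that of Theorem III.3(a). ∎

The bound involves neither the ambient dimension nor an upper restricted eigenvalue.

### C. Continuous Dictionaries

Suppose that $K$ can be covered by $2^k$ balls of radius $\sigma$. Theorem III.2 with $t=\infty$ gives $G_n(S,y)\le\sigma^2$ for all $S$, all $y$ and all $n\ge Ck$. Truncation therefore attains the entropy rate of [7], [8] with nonnegative coefficients that satisfy the norm constraint. This applies to the moment problems of [1].

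### D. Low-Rank Matrices

It was observed in [1] that deletion often leaves many more rank-one atoms than the rank. No deletion rule can prevent this in general.

Take $\Phi=I$, $\tau=1$ and $y=e_1e_1^T\in\mathbb R^{d\times d}$. Let $h_1,\dots,h_d$ be the unit vertices of a centered regular simplex in $e_1^\perp$. Use the atoms $v_iv_i^T$, where $v_i=e_1\cos\theta+h_i\sin\theta$. Their average has loss $O(\theta^4)$.

If one atom is missing and the other coefficients sum to $\mu$, then $\|\sum c_ih_i\|\ge\mu/(d-1)$. The first column alone then gives loss at least $c\theta^2/d^2$. For small $\theta$, all $d$ atoms are needed to preserve the loss within a constant factor. Since $s=O(d)$ here [2], Theorem III.3(a) is sharp in this example.

## V. Conclusion

Backward elimination with refitting is locally optimal for every atomic set, up to a constant factor in the number of atoms. Inside CoGEnT, it gives sparsity guarantees that full correction alone does not. Our results concern the selection of atoms from a given basis. They leave open how much more can be gained in general by creating new atoms, as the singular value decomposition does for matrices.

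## Appendix: Proofs

### A. The Cost of One Deletion

Let $\Delta$ be a simplex with vertex set $V$, and let $z\in\Delta$ have barycentric coordinates $c_a$. For $I\subseteq V$ with $|I|\ge2$, define

$$d_I(a)=\operatorname{dist}\big(a,\operatorname{aff}(I\setminus\{a\})\big),\qquad \rho(z,I)=\min_{a\in I}c_a\,d_I(a).$$

Passing to a subset of $I$ cannot decrease $\rho(z,I)$.

Let $H_I$ be the linear space parallel to $\operatorname{aff}I$. A displacement $h\in H_I$ leaves the coordinates outside $I$ fixed. It changes $c_a$, for $a\in I$, by $\langle\nu_a,h\rangle/d_I(a)$, where $\nu_a\in H_I$ is a unit vector. Hence, for $h\in H_I$,

$$|\langle\nu_a,h\rangle|\le\rho(z,I)\ \text{ for all }a\in I\quad\Longrightarrow\quad z+h\in\Delta. \tag{3}$$

**Lemma A.1.** *Suppose that $|S|\ge2$ and $\kappa(S)>0$. Then $K_S$ contains a simplex $\Delta\ni z_S$ whose vertex set $V$ has $|S|$ elements, with $y-z_S\perp H_V$ and $\rho(z_S,V)^2\ge2\kappa(S)$.*

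*Proof.* Write $z_S=\sum_{a\in S}\alpha_aa$, with $\alpha\ge0$ and $\mu=\sum\alpha_a\le1$. Every $\alpha_a$ is positive, since otherwise a deletion would be free. The atoms are affinely independent for the same reason: moving along an affine dependence would make a coefficient vanish without changing $z_S$ or $\mu$.

Thus $z_S$ is in the relative interior of the simplex $\Delta=\operatorname{conv}(\mu S)\subseteq K_S$. By (2), $y-z_S\perp H_V$. Put $\rho=\rho(z_S,V)$, and let the vertex $a$ attain this minimum. The point $z_S-\rho\nu_a$ lies in $\Delta$ by (3), and its coordinate at $a$ is zero. Its loss is $F_y(S)+\rho^2/2$, so $\kappa(S)\le\rho^2/2$. ∎

### B. Points of a Simplex That Are Hard to Approximate

We use two classical inequalities.

- *Šidák and Khatri* [22], [23]. If $Q$ is symmetric and convex and $P$ is a symmetric slab, standard Gaussian measure satisfies $\gamma(Q\cap P)\ge\gamma(Q)\gamma(P)$.
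- *Urysohn* [24]. A convex body has at least the Gaussian width of a ball with the same volume.

We also use that the unit ball of $\mathbb R^d$ has volume at most $(2\pi e/d)^{d/2}$.

**Lemma A.2.** *Let $0<\rho\le\rho(z,I)$, $d=|I|-1$ and $P=\Delta\cap B(z,\rho\sqrt{2d})$.*

*(i) We have $w(P)\ge\rho d/11$.*

*(ii) Given at most $e^d$ affine subspaces of dimension at most $d/2$, some point of $P$ is at distance at least $\rho\sqrt d/500$ from all of them.*

*Proof.* Let

$$Q=\{h\in H_I:\ \|h\|^2\le2d,\ \ |\langle\nu_a,h\rangle|\le1\text{ for all }a\in I\}.$$

By (3), $z+\rho Q\subseteq P$. In $H_I$, the ball has Gaussian measure at least $1/2$, and each slab has measure at least $2/3$. Therefore

$$\gamma(Q)\ge\tfrac12(2/3)^{d+1}\ge5^{-d}. \tag{4}$$

The volume of $Q$ is at least $(2\pi)^{d/2}5^{-d}$, and hence at least that of a ball of radius $\frac15\sqrt{d/e}$. Urysohn's inequality and $\mathbb E\|g\|\ge\sqrt{2d/\pi}$ give $w(Q)\ge d/11$. This proves (i).

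For (ii), let $g$ be standard Gaussian in $H_I$, let $L$ be one of the subspaces, and put $\theta=1/500$. The vectors of $H_I$ orthogonal to the directions of $L$ form a space of dimension $d'\ge d/2$. If $\operatorname{dist}(z+\rho g,L)\le\theta\rho\sqrt d$, the projection of $g$ onto that space lies in a fixed ball of radius $\theta\sqrt d$. Bounding the Gaussian density by its maximum, this has probability at most

$$(e\theta^2d/d')^{d'/2}\le(2e\theta^2)^{d/4}.$$

Since $e\,(2e\theta^2)^{1/4}<1/5$, the union of these events has probability less than $5^{-d}$. By (4), some $g\in Q$ avoids them all. ∎

Lemma A.2 alone bounds the cost of a deletion from $N$ atoms by a multiple of $1/N$, which is not summable. The next lemma improves the exponent.

**Lemma A.3.** *Suppose that $M=|I|\ge128$ and $\rho(z,I)\ge\rho>0$. There are $z'\in\Delta$ and $I'\subseteq I$ with*

$$|I'|\ge M/64,\qquad\rho(z',I')\ge16\rho,\qquad\|z'-z\|\le1500\,\rho\sqrt M .$$

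*Proof.* If some $J\subseteq I$ with $|J|\ge M/64$ has $\rho(z,J)\ge16\rho$, take $z'=z$ and $I'=J$. Assume that there is no such $J$.

Let $c^0$ be the coordinates of $z$. We run a random walk on the coordinates $c$, starting at $c^0$. Call $a\in I$ *active* if $0<c_a<16c_a^0$. Initially all of $I$ is active. While the active set $J$ has more than $M/32$ elements, take the following step.

By our assumption, some $a\in J$ has $c_a^0d_J(a)<16\rho$. Let $h$ be $a$ minus its projection onto $\operatorname{aff}(J\setminus\{a\})$, so that $\|h\|=d_J(a)$. A displacement $\xi h$ changes only coordinates in $J$, and it changes $c_a$ by $\xi$. The values of $\xi$ that preserve $0\le c_b\le16c_b^0$ for all $b\in J$ form an interval $[\xi_-,\xi_+]$. This interval contains zero in its interior and has length at most $16c_a^0$. Choose $\xi\in\{\xi_-,\xi_+\}$ with mean zero. The conditional second moment of the step is

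$$|\xi_-|\,\xi_+\,\|h\|^2\le\big(8c_a^0d_J(a)\big)^2\le2^{14}\rho^2 .$$

The walk stays in $\Delta$, and each step permanently deactivates a vertex. It therefore stops within $M$ steps, at a point $z'$. Martingale increments are orthogonal, so $\mathbb E\|z'-z\|^2\le2^{14}M\rho^2$.

Let $I'$ be the set of $a\in I$ that finish with $c_a=16c_a^0$. Each coordinate is a martingale, and at most $M/32$ vertices remain active. Hence

$$M=\mathbb E\sum_{a\in I}c_a/c_a^0\le16\,\mathbb E|I'|+M/2 .$$

So $\mathbb E|I'|\ge M/32$. As $|I'|\le M$, the event $|I'|\ge M/64$ has probability at least $1/64$. By Markov's inequality, $\|z'-z\|^2>2^{21}M\rho^2$ has probability at most $1/128$. Some outcome therefore satisfies the first and third claims. The second follows from $d_{I'}(a)\ge d_I(a)$. ∎

**Proposition A.4.** *Let $\Delta$ have $N\ge25k$ vertices, let $\rho(z,V)\ge\rho$, and let $\mathcal M$ be a $(k,N)$-model. Put $c_1=10^{-6}$. For every*

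$$0<t\le\rho\sqrt N\,(N/k)^{1/10},$$

*there is $z'\in\Delta$ with $\|z'-z\|\le t$ and $\operatorname{dist}(z',\mathcal M)\ge c_1t$.*

*Proof.* Put $x=N/k$ and $D=\lceil4k\log(ex)\rceil$. Then $4\le D\le5k\log(ex)\le N$. Let $j=\lfloor\log_{64}(N/D)\rfloor$. Using $\log(ex)\le\frac52x^{2/5}$, we obtain

$$16^j\rho\sqrt D\ \ge\ \tfrac1{16}\,\rho\sqrt N\,(N/D)^{1/6}\ \ge\ \tfrac1{32}\,\rho\sqrt N\,x^{1/10}\ \ge\ t/32 .$$

We may thus choose $\rho_0\in(0,\rho]$ so that $U:=16^j\rho_0\sqrt D$ equals $t/1502$.

Start with any $64^jD$ vertices and apply Lemma A.3 $j$ times. After each application, drop surplus elements from the index set. After $i$ applications we have a point $z^{(i)}\in\Delta$ and a set $I_i$ with

$$|I_i|=64^{j-i}D,\qquad\rho(z^{(i)},I_i)\ge16^i\rho_0 .$$

Since $16^i\rho_0\sqrt{|I_i|}=2^{i-j}U$, the total displacement is at most $1500U$.

Now apply Lemma A.2(ii) at $z^{(j)}$, with $d=D-1\ge3k\log(ex)$. The model has at most $e^d$ subspaces, each of dimension at most $d/2$. We obtain $z'\in\Delta$ within $\sqrt2\,U$ of $z^{(j)}$ and at distance at least $U/600$ from $\mathcal M$. Thus $\|z'-z\|\le1502U=t$ and $\operatorname{dist}(z',\mathcal M)\ge c_1t$. ∎

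**Proposition A.5.** *Suppose that $n\ge25k$ and $G_n(S,y)\ge\ell>0$. Then elimination visits a basis $S'$ with $N>n$ atoms, whose fit $z$ has the following property. For every $(k,N)$-model $\mathcal M$ and every $0<t\le\frac12(n/k)^{1/10}\sqrt\ell$, some $z'\in K_{S'}$ satisfies*

$$\|z'-z\|\le t,\qquad\langle y-z,z'-z\rangle=0,\qquad\operatorname{dist}(z',\mathcal M)\ge c_1t .$$

*Proof.* The deletion costs at sizes $N>n$ sum to at least $\ell$, and $\sum_{N>n}N^{-6/5}\le5n^{-1/5}$. So some visited basis $S'$, of size $N>n$, has $\kappa(S')\ge\frac15\ell\,n^{1/5}N^{-6/5}$. The simplex given by Lemma A.1 then satisfies

$$\rho(z,V)^2\,N\,(N/k)^{1/5}\ge\tfrac25\,\ell\,(n/k)^{1/5}\ge t^2 .$$

Apply Proposition A.4. The orthogonality comes from Lemma A.1. ∎

### C. Proof of Theorem III.1

The case $\ell=0$ is trivial. Otherwise put $t=\Lambda\sqrt\ell$, with an absolute constant $\Lambda$ chosen below. Once $C$ is large enough in terms of $\Lambda$, this $t$ is admissible in both of the following uses of Proposition A.5.

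For (a), apply that proposition with $\mathcal M$ the union of the spans of $k$ atoms of $S'$.

For (b), apply it with $k'=\lceil k\log(e|S|/k)\rceil$ in place of $k$, and with $\mathcal M$ the union of the spans of $k$ atoms of $S$. There are at most $e^{k'}$ such spans, so this is a $(k',N)$-model.

In either case set $y'=y+z'-z$, so that $\|y'-y\|\le t$. Since $y'-z'=y-z$ is orthogonal to $z'-z$, every $v$ satisfies

$$f_{y'}(v)-f_{y'}(z')=\tfrac12\|v-z'\|^2+\langle y-z,\,z-v\rangle. \tag{5}$$

*Part (a).* Let $v\in K_T$, where $T\subseteq S'$ and $|T|\le k$. Then $v\in\mathcal M$, and the inner product in (5) is nonnegative by (2). Since $F_{y'}(S')\le f_{y'}(z')$, we get $E_k(S',y')\ge\frac12c_1^2\Lambda^2\ell$. This is at least $\ell$ for large $\Lambda$.

*Part (b).* Let $v\in K_T$, where $T\subseteq S$ and $|T|\le k$. Then $r:=\|v-z'\|\ge c_1t$. We have $f_y(z)-f_y(z_S)\le\ell$. Expanding the square and using (2) gives

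$$\|z-z_S\|\le\sqrt{2\ell},\qquad\langle y-z_S,\,z-z_S\rangle\ge-\ell .$$

Using (2) once more,

$$\begin{aligned}\langle y-z,z-v\rangle&=\langle y-z_S,z-z_S\rangle+\langle y-z_S,z_S-v\rangle+\langle z_S-z,z-v\rangle\\&\ge-\ell-\sqrt{2\ell}\,(t+r).\end{aligned}$$

So the right side of (5) is at least $\frac12r^2-\ell-\sqrt{2\ell}\,(1+1/c_1)\,r$. Since $r\ge c_1\Lambda\sqrt\ell$, this is at least $\ell$ for large $\Lambda$. Finally $F_{y'}(S)\le f_{y'}(z')$, which gives $E_k(S,y')\ge\ell$. ∎

### D. Proof of Theorem III.2

Suppose that the conclusion fails, and take the largest $n\ge Ck$ with $G_n(S,y)>\sigma^2$. Apply Proposition A.5 with $\ell=\sigma^2$. By maximality of $n$, the resulting basis satisfies $F_y(S')\le F_y(S)+\sigma^2$. By (2), its fit $z$ satisfies $\|z-z^\circ\|\le t/2+\sqrt2\,\sigma$.

Take the model that the hypothesis provides for $S'$, and the radius $2\sigma/c_1$. For large $C$, this radius is admissible and $\sqrt2\,\sigma+2\sigma/c_1\le t/2$. We obtain a point of $K_{S'}\cap B(z^\circ,t)$ at distance at least $2\sigma$ from the model. This contradicts the hypothesis. ∎

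### E. Proof of Theorem III.3

Let a basis $T$ have $d+1\ge2$ atoms and a fit within $3\sqrt\varepsilon$ of $z^\circ$. With $s=s(z^\circ,\varepsilon)$, we first show that

$$d>4000\,s\quad\Longrightarrow\quad\kappa(T)\le1000\,s\varepsilon/d^2. \tag{6}$$

We may assume $\kappa(T)>0$. Apply Lemmas A.1 and A.2(i) with $\rho=\min\{\sqrt{2\kappa(T)},\sqrt{\varepsilon/(2d)}\}$. The set $P$ lies in $K\cap B(z^\circ,4\sqrt\varepsilon)$, whose width is at most $4\sqrt{s\varepsilon}$ by convexity. Hence $\rho d\le44\sqrt{s\varepsilon}$. If the second term attained the minimum, we would have $d\le3872\,s$. So the first term does, and (6) follows.

*Part (a).* Put $n=\lfloor4000s\rfloor+2$. As long as the accumulated loss is at most $\varepsilon$, the fit is within $2\sqrt\varepsilon$ of $z^*$, and hence within $3\sqrt\varepsilon$ of $z^\circ$. By (6) and induction, all deletions down to $n$ atoms are accepted, because their total cost is at most

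$$1000\,s\varepsilon\sum_{d\ge n}d^{-2}\le\frac{1000\,s\varepsilon}{n-1}\le\varepsilon .$$

*Part (b).* Suppose that $|S_t|=d+1\ge2$. The basis grows by at most one atom per iteration. So some iteration $u<t$ enlarged it to a basis $T$ of size $d+1$ and made no deletion. Put $\delta=f_y(z_u)-f^*>\varepsilon$.

By convexity, the atom chosen at that iteration satisfies $\langle y-z_u,a-z_u\rangle\ge\frac34\delta$. Also $\|a-z_u\|\le2R$. The step size $\min\{1,3\delta/(16R^2)\}$ shows that

$$f_y(z_u)-f_y(\tilde z)\ge\tfrac1{15}\,\delta\min\{1,\delta/R^2\}.$$

No deletion was accepted and $F_y(T)\le f_y(\tilde z)$, so $\kappa(T)>\eta\,(f_y(z_u)-f_y(\tilde z))$.

The fit of $T$ is within $\sqrt{2\delta}$ of $z^*$. Apply (6) with $(z^*,\delta)$ in place of $(z^\circ,\varepsilon)$, and use $s(z^*,\delta)\le s$. Then either $d\le4000s$ or $d^2\le15000\,(s/\eta)\max\{1,R^2/\delta\}$. Since $\delta>\varepsilon$, the claim follows. ∎

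### F. Proof of Theorem III.4

*A common construction.* Let $e_1,\dots,e_n,u_1,u_2,u_3$ be orthonormal. Suppose we are given numbers $r_i>0$ and vectors $q_i\in\operatorname{span}(e_1,\dots,e_i)$. Put $p_t=\sum_{i\le t}r_ie_i$, and assume the following.

- **(P1)** For $0\le t<i$ we have $\langle p_n-p_t,q_i\rangle\le r_i^2$, with equality when $t=i-1$.
- **(P2)** Each $p_t$ equals $\sum_{i\le t}\lambda_iq_i$ for positive $\lambda_i$, depending on $t$, with $\sum_{i\le t}\lambda_i\|q_i\|\le\frac18$.

These conditions imply $r_i\le\|q_i\|$ and $r_i\le\|p_n\|\le\frac18$. Choose $3\ge g_1>\dots>g_n>2$ and define

$$b_\pm=\pm2u_1,\qquad b_i=\frac{g_i}{r_i^2}\big(q_i+\|q_i\|u_1\big),\qquad b_*=p_n+u_2 .$$

Write $L_i=g_i\|q_i\|/r_i^2$, so that $L_i\ge16$. Let $R_0$ be the largest norm of these vectors $b$, and put $o=R_0(4u_2+u_3)$. The atoms are the vectors $\pm(b+o)$, so $R\le6R_0$. The data are $y=b_*+o$, and the starting atom is $b_++o$.

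*The width.* Consider a point $\sum_b\alpha_b(b+o)$ within distance one of $y$, where $\sum|\alpha_b|\le1$. Its $u_3$ coordinate shows that the negative $\alpha_b$ have total magnitude at most $1/(2R_0)$. Its $u_1$ coordinate gives $\sum_i\alpha_iL_i\le3$. As $L_i\le R_0$, it follows that $\sum_i|\alpha_i|L_i\le4$.

The component of this point in $\operatorname{span}(e_1,\dots,e_n)$ therefore lies in

$$4\operatorname{conv}\{\pm q_i/\|q_i\|\}+[-1,1]\,p_n .$$

The other three coordinates vary in a unit ball. So $w(K\cap B(y,1))\le4\sqrt{2\log(2n)}+3$, and $s(y,\frac12)\le C\log n$.

*The fully corrective trajectory.* Every residual below has norm at most $3$ and inner product $4R_0$ with $o$. It therefore has positive inner product with each $b+o$, and the atoms $-(b+o)$ are never selected.

The initial residual is $p_n+u_2-2u_1$. Its inner product is $4$ with $b_-$ and at most $2$ with every other $b$. So $b_-+o$ is selected first.

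We claim that the fit on the basis corresponding to $b_+,b_-,b_1,\dots,b_t$ is $p_t+o$. Give $b_i$ the weight $c_i=\lambda_ir_i^2/g_i$. Then $\sum c_ib_i=p_t+Wu_1$, where $W=\sum c_iL_i\le\frac18$. In particular $\sum c_i\le\frac1{128}$. The remaining weight can be split into positive weights on $b_\pm$ that cancel $Wu_1$. Thus $p_t+o$ is a convex combination of the basis with all weights positive. The weights are unique, because these atoms are linearly independent.

The residual $p_n-p_t+u_2$ has the same inner product $4R_0>0$ with $p_t+o$ and with every atom of the basis. This is the optimality condition, so the claim holds.

By (P1), the inner product of this residual with $b_i$, for $i>t$, is at most $g_i$, with equality for $i=t+1$. Its inner product with $b_*$ is at most $2$. For $t<n$, the unique next choice is therefore $b_{t+1}+o$. The loss $\frac12(1+\|p_n-p_t\|^2)$ first reaches $\frac12$ at $t=n$, with $n+2$ positive coefficients.

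*Part (a).* Fix an integer $h\ge1$. We build blocks of consecutive indices recursively. A block of level $0$ is a single index $i$, with $r_i=\theta_0$ and $q_i=r_ie_i$.

A block of level $j\ge1$ consists of two blocks of level $j-1$, followed by two indices $i-1$ and $i$. Let $v$ be the sum of $r_le_l$ over the two sub-blocks, and put $\theta_j=\|v\|/\sqrt h$. Define

$$r_{i-1}=r_i=\theta_j,\qquad q_{i-1}=\theta_je_{i-1},\qquad q_i=\theta_je_i+\tfrac12\big(v-h\theta_je_{i-1}\big).$$

We use one block of level $h$, so $n=3\cdot2^h-2$.

Condition (P1) is clear when $q_i=r_ie_i$. For the last index $i$ of a block and $t\le i-2$,

$$\langle p_n-p_t,q_i\rangle\le\theta_j^2+\tfrac12\big(\|v\|^2-h\theta_j^2\big)=\theta_j^2 .$$

Equality holds at $t=i-1$.

The sum of $r_i^2$ over a block grows by the factor $2(1+2/h)$ at each level. Hence $\theta_0/\sqrt h\le\theta_j\le e\,2^{j/2}\theta_0/\sqrt h$ for $1\le j\le h$.

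For (P2), we use the identity

$$v+\theta_je_{i-1}+\theta_je_i=\tfrac12v+(1+h/2)\,q_{i-1}+q_i .$$

It shows that completing a block halves the coefficients of its two sub-blocks and keeps all coefficients positive. Put $\beta_0=\theta_0$ and $\beta_j=\beta_{j-1}+4h\theta_j$. Since $\|q_i\|\le2h\theta_j$, induction shows that $\sum\lambda_i\|q_i\|$ is at most $\beta_j$ on a completed block of level $j$. A second induction bounds it by $\beta_0+\dots+\beta_j$ on any initial segment of such a block.

This sum is at most $C\sqrt{h2^h}\,\theta_0$. So (P2) holds with $\theta_0=c/\sqrt{h2^h}$. Finally, $L_i\le6h/r_i\le Ch^22^{h/2}$, which gives $R\le C\sqrt n\log^2n$.

*Part (b).* Take $r_i=r=1/(8n)$ and $q_i=re_i$. Then (P1) and (P2) hold, and $R\le Cn$. It remains to show that Algorithm 2 never deletes an atom, so that it follows the trajectory above.

The first iteration lowers the loss by $2$, and deleting either atom raises it by $2$. So no deletion is accepted.

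Each later iteration lowers the loss by $r^2/2$. Consider a feasible nonnegative combination of the current atoms, with coefficients $\alpha$, at distance less than $r$ from $p_t+o$.

- Its $e_i$ coordinates give $0<\alpha_iL_i<2r$ for $i\le t$. Hence $\sum\alpha_iL_i\le\frac14$ and $\sum\alpha_i\le\frac1{64}$.
- Its $u_3$ coordinate then gives $\alpha_++\alpha_-\ge0.9$.
- Its $u_1$ coordinate gives $2|\alpha_+-\alpha_-|\le\frac38$.

All its coefficients are therefore positive. So any deletion moves the fit by at least $r$, and by (2) it costs at least $r^2/2$. This exceeds the allowance $\eta r^2/2$. ∎
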